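# Consistency Without Entropy: A Single Test for Poisson Process Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson process radial basis function networks are known to be Hellinger consistent, but the existing proof needs sieves, bracketing entropy and tail bounds on the prior. In this work, we give a short proof that needs none of them. Under Gaussian noise, the squared Hellinger distance to the truth is the expectation of one bounded function of the residual, so a single test excludes every distant network at once. The proof covers all input dimensions and all square integrable regression functions, and gives almost sure exponential convergence. We treat the posterior mean separately, since its consistency does not follow from Hellinger consistency.

## 1 Introduction

Bayesian neural networks of unbounded width can interpolate noise, so it is not obvious that their posteriors learn the truth. Coker, Pradier and Doshi-Velez (2019) introduced Poisson process radial basis function networks (PoRB-NETs) and proved, as their Theorem 1, that the posterior is Hellinger consistent. Their argument truncates the parameter space, bounds network gradients, estimates a bracketing entropy, applies an inequality of Wong and Shen (1995), and controls the prior tails. A theorem of Lee (2000) then carries the result from a deterministic width to a random one.

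All of these steps serve to exclude networks that are far from the truth. Can those networks be excluded without measuring how many there are?

In this work, we show that they can. A wrong regression function spreads the responses out around the true function, whatever the sign or shape of its error. One average therefore detects every alternative. It remains only to check that the prior puts mass near the truth.

Our contributions are: (i) a proof of the consistency theorem from a Gaussian integral, Hoeffding's inequality, the law of large numbers and the Weierstrass theorem; (ii) the removal of the assumption that the region carrying the Poisson process contains the centers of the approximating networks; (iii) an extension to the prior with input-dependent lengthscale; and (iv) a separate proof that the posterior mean is consistent for one-dimensional inputs, and in any dimension when the intensity is fixed.

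## 2 Related Work

**Consistency through coverings.** For general density models, prior mass near the truth does not ensure Hellinger consistency (Barron et al., 1999). The usual remedy is an entropy bound, which is the route of Lee (2000) and Coker et al. (2019). Walker (2004) gives a more elementary argument, which requires a covering whose prior masses have summable square roots. Choi and Ramamoorthi (2008) compare these conditions and discuss them for regression. In contrast, we do not cover the model at all.

**Consistency from prior mass alone.** Coverings can be avoided by raising the likelihood to a power below one (Walker and Hjort, 2001; Bhattacharya et al., 2019). Castillo and Egels (2025) and Nguyen et al. (2026) apply this to neural networks, and the former also treat an ordinary posterior under an augmented prior. We leave both the likelihood and the prior unchanged.

**From weak to Hellinger consistency.** Closest to our proof is the weak consistency argument of Schwartz (1965), as presented by Ghosal and van der Vaart (2017, Chapter 6). We take from it the split into numerator and denominator and the use of Hoeffding's inequality. Bariletto et al. (2025) upgrade weak consistency through an identifiability condition, mainly for parametric models. Bariletto and Walker (2026) treat Gaussian mixtures by controlling likelihood ratios on sets selected by the posterior. Our addition is an exact identity showing that, in Gaussian regression, a Hellinger ball around the truth is already cut out by one bounded statistic. This statistic is a bounded relative of the classical chi-square statistic for signal detection (see Baraud, 2002).

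## 3 Background

**Gaussian regression.** We use the setting of Coker et al. (2019). The data $\mathcal D_n=(X_i,Y_i)_{i\le n}$ satisfy
$$Y_i=g_0(X_i)+\xi_i,$$
where the $X_i$ are uniform on $\mathcal X=[0,1]^D$, the $\xi_i$ are standard normal, all are independent, and $g_0\in L_2(\mathcal X)$. Any other known noise variance reduces to this case by rescaling. A regression function $g$ gives the joint density $f_g(x,y)=(2\pi)^{-1/2}e^{-(y-g(x))^2/2}$, and we write $f_0=f_{g_0}$.

**Hellinger distance.** Completing the square in $y$ gives
$$D_H^2(f_g,f_0):=\iint\big(\sqrt{f_g}-\sqrt{f_0}\big)^2\,dy\,dx=2-2\int_{\mathcal X}e^{-(g-g_0)^2/8}\,dx. \tag{1}$$

**Hoeffding's inequality.** Consider the average of $n$ i.i.d. variables with values in an interval of length $L$. It falls at least $r>0$ below its mean with probability at most $e^{-2nr^2/L^2}$ (Hoeffding, 1963).

## 4 The PoRB-NET prior

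**Generative model.** Let $\mathcal C\subset\mathbb R^D$ be a bounded Borel set with nonempty interior, and fix $s_0,\tau_w,\tau_b>0$. The network is
$$g(x)=b+\sum_{k=1}^K w_k\,e^{-s_k^2|x-c_k|^2},\qquad s_k=s_0\lambda.$$
Given the intensity $\lambda$, the width $K$ is Poisson with mean $\lambda|\mathcal C|$. Given $\lambda$ and $K$, the other parameters are independent, with
$$c_k\sim\mathrm{Uniform}(\mathcal C),\qquad w_k\sim\mathcal N(0,\tau_w^2),\qquad b\sim\mathcal N(0,\tau_b^2).$$
Coker et al. give $\lambda^2$ a Gamma law. We allow $\lambda$ to have any law on $(0,\infty)$, including a point mass.

**Growing width.** They also study a deterministic width $K=K_n\to\infty$ with $K_n\le n^a$ for some $a<1$. For this variant we require only $K_n\to\infty$ and $K_n\log K_n=o(n)$. We write $\pi_n$ for either prior. In the Poisson case it does not depend on $n$.

## 5 Consistency of the PoRB-NET posterior

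In this section, we state the results and outline the main argument.

**Theorem 1** (Hellinger consistency). *For either prior of Section 4, every $D\ge1$, every $g_0\in L_2(\mathcal X)$ and every $\epsilon>0$, almost surely*
$$\limsup_{n\to\infty}\frac1n\log\pi_n\big(D_H(f_g,f_0)>\epsilon\mid\mathcal D_n\big)\le-\frac{3\epsilon^4}{32}. \tag{2}$$
*In particular, the posterior probability of each Hellinger neighborhood of $f_0$ tends to one.*

*Proof outline.* The bounded function
$$T(x,y)=2-\tfrac4{\sqrt3}\,e^{-(y-g_0(x))^2/6} \tag{3}$$
has mean exactly $D_H^2(f_g,f_0)$ under $f_g$. Testing its sample average shows that the numerator of the posterior probability is exponentially small, for any prior. The denominator is at least $e^{-o(n)}$ because the prior puts mass near $g_0$. Appendix A gives the complete proof.

The predictive density $\hat f_n=\int f_g\,\pi_n(dg\mid\mathcal D_n)$ is then also consistent, since convexity gives
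$$D_H^2(\hat f_n,f_0)\le\epsilon^2+2\pi_n\big(D_H(f_g,f_0)>\epsilon\mid\mathcal D_n\big).$$

In their appendix, Coker et al. go on to deduce $L_2$ consistency of the posterior mean $\hat g_n=\int g\,\pi_n(dg\mid\mathcal D_n)$ from a corollary stated for general priors. That corollary fails in this generality, as we show in Appendix B.1. We therefore prove the following directly.

**Theorem 2** (Consistency of the posterior mean). *Suppose that $\mathbb E\,e^{\eta\lambda^p}<\infty$ under the prior, for some $\eta>0$ and $p>D$. Then, for either prior and every $g_0\in L_2(\mathcal X)$, $\int(\hat g_n-g_0)^2\,dx\to0$ almost surely.*

Taking $p=2$ covers the Gamma prior for $D=1$, the case in which Coker et al. write out their network estimates. A fixed intensity is covered in every dimension.

## 6 Discussion

The test never looks at the network, so the architecture enters Theorem 1 only through the support of the prior. This is why the tails of the intensity play no role, and why the proof also handles an input-dependent lengthscale (Corollary 1).

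The argument does use the known Gaussian noise law. Its exponent is of order $\epsilon^4$, so it is not designed to give sharp contraction rates. Finally, we do not settle $L_2$ consistency of the posterior mean under the Gamma prior when $D\ge2$. Theorem 1 has no such restriction.

## 7 Conclusion

This work reduces the Hellinger consistency of PoRB-NETs to one bounded statistic and a support calculation. The same reduction applies to any other prior in this regression model.

## Appendix A: Proof of Hellinger consistency

We first treat arbitrary priors under one condition, and then check that condition for PoRB-NET.

### Definitions and notation

- $P_g$ and $\mathbb E_g$ refer to i.i.d. data from $f_g$, and $\mathbb E_0=\mathbb E_{g_0}$. "Eventually" means almost surely under the truth, for all large $n$.
- The likelihood ratio is
$$R_n(g)=\prod_{i=1}^n\frac{f_g}{f_0}(X_i,Y_i)=\exp\sum_{i=1}^n\Big[\xi_i\,(g-g_0)(X_i)-\tfrac12(g-g_0)^2(X_i)\Big].$$
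- The posterior is $R_n\,d\pi_n/Z_n$, where $Z_n=\int R_n\,d\pi_n$. It is well defined because $0<R_n\le e^{\sum_i\xi_i^2/2}$.

By Markov's inequality and the Borel–Cantelli lemma,
$$U_n\ge0\ \text{ and }\ \mathbb E_0U_n\le a_n\quad\Longrightarrow\quad U_n\le n^2a_n\ \text{ eventually}. \tag{4}$$

### A.1 Arbitrary priors

#### Supporting result

**Lemma 1** (The squared Hellinger distance is a mean). *For every measurable $g$, the function $T$ in (3) satisfies $\mathbb E_gT(X,Y)=D_H^2(f_g,f_0)$.*

*Proof.* For $W\sim\mathcal N(a,1)$ and $t>0$, completing the square gives
$$\mathbb E\,e^{-tW^2/2}=(1+t)^{-1/2}\exp\Big(-\frac{ta^2}{2(1+t)}\Big). \tag{5}$$
At $t=1/3$ the right side is $\frac{\sqrt3}2e^{-a^2/8}$. Apply this conditionally on $X$, with $W=Y-g_0(X)$ and $a=(g-g_0)(X)$. Averaging over $X$ shows that $\mathbb E_gT$ is the right side of (1). ∎

#### Main theorem

**Theorem 3** (Prior mass suffices). *Let $\pi_n$ be Borel priors on $C(\mathcal X)$. Suppose that for each $\delta>0$ there is $g_*\in C(\mathcal X)$ with*
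$$\|g_*-g_0\|_2\le\delta\qquad\text{and}\qquad\pi_n\big(\|g-g_*\|_\infty\le\delta\big)\ge e^{-o(n)}. \tag{6}$$
*Then (2) holds almost surely for every $\epsilon>0$.*

*Proof.* Let $A=\{g:D_H(f_g,f_0)>\epsilon\}$ and $N_n=\int_AR_n\,d\pi_n$. The posterior probability of $A$ is $N_n/Z_n$.

**Bound the numerator.** Let $E_n$ be the event that $\frac1n\sum_iT(X_i,Y_i)\le\epsilon^2/2$. Since $\mathbb E_0T=0$, the strong law shows that $E_n$ holds eventually.

For $g\in A$, Lemma 1 gives $\mathbb E_gT>\epsilon^2$. Also, $T$ takes values in an interval of length $4/\sqrt3$. By Fubini's theorem and Hoeffding's inequality,
$$\mathbb E_0[1_{E_n}N_n]=\int_AP_g(E_n)\,\pi_n(dg)\le e^{-3n\epsilon^4/32}.$$
By (4), $N_n\le n^2e^{-3n\epsilon^4/32}$ eventually.

**Bound the denominator.** On the ball in (6) we have $|g-g_0|\le H$, where $H=|g_*-g_0|+\delta$ satisfies $\|H\|_2\le2\delta$. Hence
$$\frac1n\log Z_n\ge-o(1)-\frac1n\sum_{i=1}^n\Big[|\xi_i|H(X_i)+\tfrac12H(X_i)^2\Big].$$
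By the strong law, the average converges to a limit of at most $2\delta+2\delta^2$. Letting $\delta\to0$ along a sequence gives
$$\liminf_{n\to\infty}\frac1n\log Z_n\ge0\quad\text{almost surely}. \tag{7}$$
The two bounds together give (2). ∎

### A.2 PoRB-NET priors

#### Supporting result

In place of the approximation theorem of Park and Sandberg (1991), we use a standard power series argument for Gaussian kernels (compare Steinwart, 2001).

**Lemma 2** (Density at a fixed scale). *Let $s>0$ and let $U\subset\mathbb R^D$ be open and nonempty. The functions $\phi_c(x)=e^{-s^2|x-c|^2}$, $c\in U$, span a dense subspace of $L_2(\mathcal X)$.*

*Proof.* Let $v$ be orthogonal to all of them, and fix $c\in U$. As a function of $x$, $\phi_{c+z}(x)$ is a positive multiple of $\phi_c(x)e^{2s^2z\cdot x}$. Therefore
$$\int_{\mathcal X}v(x)\phi_c(x)e^{2s^2z\cdot x}\,dx=0\quad\text{for all small }z.$$
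Since $\mathcal X$ is bounded, we may differentiate repeatedly at $z=0$. This shows that $v\phi_c$ is orthogonal to every polynomial. By the Weierstrass theorem $v\phi_c=0$, so $v=0$. ∎

#### Main theorem

*Proof of Theorem 1.* We check (6). Fix $\lambda_*>0$ in the support of the law of $\lambda$. Lemma 2, with $s=s_0\lambda_*$, gives a network $g_*=\sum_{k=1}^mw_k^*\phi_{c_k^*}$ whose centers are interior to $\mathcal C$ and for which $\|g_*-g_0\|_2\le\delta$.

A network of width $m$ depends continuously on its parameters in the supremum norm on $\mathcal X$. It is thus within $\delta/2$ of $g_*$ whenever $(\lambda,b,w,c)$ lies in a small open box $O$ around $(\lambda_*,0,w^*,c^*)$.

**Poisson width.** The event $K=m$ has positive probability given any $\lambda$, and each side of $O$ has positive probability under the corresponding law. So the ball in (6) has a positive mass that does not depend on $n$.

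**Growing width.** Once $K_n\ge m$, the intensity, the bias and the first $m$ units lie in $O$ with a fixed probability $\rho>0$. Independently, each remaining weight satisfies $|w_k|\le\delta/(2K_n)$ with probability at least $\kappa/K_n$, for a constant $\kappa\in(0,1)$. When they all do, the remaining units contribute at most $\delta/2$. The ball therefore has mass at least $\rho(\kappa/K_n)^{K_n}=e^{-o(n)}$.

In both cases, Theorem 3 applies. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

**Corollary 1** (Input-dependent lengthscale). *Let the centers form a Poisson process on $\mathcal C$ with intensity $\lambda(c)=\bar\lambda\,\mathrm{sigmoid}(h(c))$, and let $s_k=s_0\lambda(c_k)$. Suppose that $\bar\lambda$ has a Gamma law and that $h$ is an independent centered Gaussian process with continuous paths on the closure of $\mathcal C$. Then (2) holds almost surely for every $g_0\in L_2(\mathcal X)$ and $\epsilon>0$.*

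*Proof.* A centered Gaussian measure on a separable Banach space gives positive mass to every ball around zero (van der Vaart and van Zanten, 2008). So with positive probability $h$ is uniformly near $0$ and $\bar\lambda$ is near $2$, which puts every scale as close to $s_0$ as we wish.

Choose $g_*$ as above with $s=s_0$. Given any such intensity, $K=m$ has positive probability and the centers have a positive density on $\mathcal C^m$. Continuity of the network in $(s_1,\dots,s_m,b,w,c)$ then gives (6). ∎

## Appendix B: The posterior mean

### B.1 Why a separate argument is needed

Take $D=1$ and $g_0=0$. Let $\pi_n$ give mass $1-e^{-n}$ to the zero network and mass $e^{-n}$ to the network $u_n(x)=e^{2n}e^{-n^6x^2}$. These priors are Hellinger consistent by Theorem 3. They also meet both hypotheses of Corollary 2.1 of Coker et al. (2019): large parameters have exponentially small mass, and every Kullback–Leibler neighborhood of $f_0$ has mass tending to one.

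With probability at least $1-1/n$, every $X_i$ is at least $n^{-2}$, and then $u_n(X_i)\le e^{2n-n^2}$. Thus $R_n(u_n)\to1$ in probability, and $\hat g_n=(1+o_P(1))e^{-n}u_n$. Its $L_2$ norm is of order $e^nn^{-3/2}$, which diverges.

### B.2 Supporting result

Write $\|v\|_n^2=\frac1n\sum_iv(X_i)^2$. The following norm comparison is of a standard kind (compare Cohen et al., 2013).

**Lemma 3** (Empirical and integrated norms). *Fix an integer $\ell\ge1$ and $0<q<1/D$. Partition $\mathcal X$ into cubes of side $1/J$, where $J=\lceil n^q\rceil$. Let $\mathcal V_n$ consist of the functions that are polynomials of degree less than $\ell$ on each cube. Eventually, $\|v\|_2^2\le2\|v\|_n^2$ for all $v\in\mathcal V_n$.*

*Proof.* Rescaling a fixed orthonormal polynomial basis gives an orthonormal basis $\psi_1,\dots,\psi_M$ on each cube, extended by zero outside it. We have $\psi_j^2\le L:=BJ^D$, where $M$ and $B$ depend only on $\ell$ and $D$.

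Each variable $U=\psi_j(X)\psi_k(X)$ satisfies $|U|\le L$ and $\mathbb EU^2\le L$. For such variables and $0<r\le1$, Bernstein's inequality states that the average of $n$ independent copies differs from its mean by more than $r$ with probability at most $2e^{-nr^2/(4L)}$.

Take $r=1/(2M)$ and a union bound over the $M^2J^D$ products. The resulting probabilities are summable because $qD<1$. So eventually the empirical Gram matrix on every cube is within $1/2$ of the identity in operator norm. Summing over the cubes gives the claim. ∎

### B.3 Main theorem

*Proof of Theorem 2.* We show that $\hat g_n$ is accurate at the data and cannot oscillate between them. All limits below hold almost surely, and (7) holds by the proof of Theorem 1.

**Bound the error at the data.** Fix $t>0$ and put $u=t/(2(1+t))$. Applying (5) conditionally on the inputs gives, for every $g$,
$$\mathbb E_0\Big[e^{-t\sum_i\xi_i^2/2}\,R_n(g)\,e^{un\|g-g_0\|_n^2}\Big]=(1+t)^{-n/2}.$$
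Integrate over $\pi_n$ and use (4). Together with Jensen's inequality, this gives eventually
$$e^{un\|\hat g_n-g_0\|_n^2}\le\int e^{un\|g-g_0\|_n^2}\,\pi_n(dg\mid\mathcal D_n)\le\frac{n^2\,e^{t\sum_i\xi_i^2/2}}{(1+t)^{n/2}\,Z_n}.$$
By (7) and the strong law,
$$\limsup_n\|\hat g_n-g_0\|_n^2\le\frac{t-\log(1+t)}{2u}\le\frac{t(1+t)}2.$$
Letting $t\to0$ along a sequence shows that $\|\hat g_n-g_0\|_n\to0$.

**Bound the derivatives.** Since $R_n\le e^{\sum_i\xi_i^2/2}$, (7) implies that $\sup_gR_n(g)/Z_n\le e^n$ eventually. Then every function $V\ge0$ of the parameters satisfies
$$\mathbb E[V\mid\mathcal D_n]\le\mathbb E[V^n\mid\mathcal D_n]^{1/n}\le e\,(\mathbb E_{\pi_n}V^n)^{1/n}. \tag{8}$$
For $\ell\ge1$, each partial derivative of $g$ of order $\ell$ is bounded by a constant times $V=\lambda^\ell\sum_k|w_k|$. Under the prior,
$$(\mathbb E\lambda^{2\ell n})^{1/(2n)}=O(n^{\ell/p}),\qquad(\mathbb EK^{2n})^{1/(2n)}=O(n),\qquad(\mathbb E|w_1|^{2n})^{1/(2n)}=O(n^{1/2}).$$
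The first bound follows from the hypothesis on $\lambda$. The second holds because either $K=K_n=O(n)$, or $\mathbb Ee^K=\mathbb Ee^{(e-1)|\mathcal C|\lambda}$, which is finite since $p>1$. The third is the Gaussian moment bound.

The Cauchy–Schwarz inequality, followed by Minkowski's inequality conditionally on $K$, now bounds the right side of (8) by $O(n^{3/2+\ell/p})$. These integrable bounds also justify differentiating under the posterior integral. Hence the derivatives of $\hat g_n$ of order $\ell$ are uniformly $O(n^{3/2+\ell/p})$.

**Pass to the integrated error.** Choose $q\in(1/p,1/D)$, and then $\ell$ with $\ell(q-1/p)>3/2$. Fix a polynomial $Q$. Taylor expansion on each cube gives $v_n\in\mathcal V_n$ with
$$\|\hat g_n-Q-v_n\|_\infty=O(n^{3/2+\ell/p-\ell q})\to0.$$
By Lemma 3, the first step and the strong law,
$$\limsup_n\|\hat g_n-Q\|_2\le\sqrt2\,\limsup_n\|\hat g_n-Q\|_n=\sqrt2\,\|g_0-Q\|_2.$$
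Thus $\limsup_n\|\hat g_n-g_0\|_2\le(1+\sqrt2)\|g_0-Q\|_2$. Letting $Q$ run through a sequence of polynomials converging to $g_0$ in $L_2$ finishes the proof. ∎
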